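\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bo}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\bs\Sigma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Price of Not Standardizing the Spatial Hodges--Lehmann Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatial Hodges--Lehmann (HL) estimator is not affine equivariant, so its efficiency depends on the scatter matrix of the data. For each elliptical family with a square integrable density we find the exact worst case over all scatter matrices and all directions. It depends only on the univariate marginal density, and it is finite if and only if the first moment exists. The best case is that of the transformation-retransformation HL-estimator, which confirms a conjecture of M\"ott\"onen, Nordhausen, Oja and Radojicic. Without any standardization, the efficiency relative to the mean is at least $\sqrt3/2$ for all normal distributions and their scale mixtures. For general elliptical distributions it is at least a constant $e_*\in(0.823,5/6]$, which we characterize. Both constants are best possible. In dimension three or more, every HL-estimator based on a non-Euclidean norm has worst-case normal efficiency zero.
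\end{abstract}

\section{Introduction}

Given observations $\bo y_1,\ldots,\bo y_n$ in $\R^p$, the spatial Hodges--Lehmann (HL) estimator is the point $\bs\mu$ for which
$$
\sum_{i<j}\left\|\frac{\bo y_i+\bo y_j}{2}-\bs\mu\right\|
$$
is smallest, where $\|\cdot\|$ is the Euclidean norm. The estimator and its companion, the spatial signed-rank test, go back to Chaudhuri (1992) and M\"ott\"onen and Oja (1995). Their asymptotic theory is presented by M\"ott\"onen et al.\ (2023). The estimator commutes with rotations but not with general linear maps. The usual remedy is the transformation-retransformation (TR) method (Chakraborty et al., 1998), in which the data are first standardized with a scatter matrix. M\"ott\"onen et al.\ (2023, Section 4) expect the TR version to be the more efficient one at non-spherical elliptical distributions, and leave this open.

We ask how much can be lost by omitting the standardization. Earlier results for related estimators suggest that the loss is unlimited. The efficiency of the spatial median in the direction of a short axis can be arbitrarily small, even at normal distributions. See Brown (1983) and Magyar and Tyler (2011); the latter also show that the TR spatial median is superior under ellipticity. For the vector of marginal HL-estimators, the calculations of Bickel (1964, 1965) give a least normal efficiency of $\sqrt3/2$ for $p=2$ and of zero for $p\ge3$.

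For the spatial HL-estimator and signed-rank test, efficiencies have been computed at particular distributions (Chaudhuri, 1992; M\"ott\"onen et al., 1997), but we know of no bound that is uniform in the scatter matrix. Multivariate versions of the bound $0.864$ of Hodges and Lehmann (1956), and of the bound $1$ for normal scores, are known for other rank procedures. These adapt to the shape of the data through a scatter estimate (Hallin and Paindaveine, 2002) or an optimal transport map (Deb et al., 2021; Huang and Sen, 2023).

We show that the spatial HL-estimator has such a guarantee with no adaptation at all. The main tool is a representation of its influence function by an average of the univariate marginal density over directions in $\R^{p+2}$. The scatter matrix affects only the distribution of these directions. The limiting variance is a convex functional of that distribution, smallest when it is uniform and largest when it is concentrated on one axis.

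Section~\ref{sec:review} fixes the model and recalls the limiting distributions. Section~\ref{sec:bounds} gives the best and worst cases over scatter matrices, and Section~\ref{sec:mean} the comparison with the mean. Other norms are treated in Section~\ref{sec:norms}. All proofs are in the Appendix.

\section{Review of the spatial HL-estimator under ellipticity}
\label{sec:review}

Throughout, $p\ge2$ and the observations are independent copies of
$$
\bo y=\bs\mu+\Sig^{1/2}\bo x,
$$
where $\Sig$ is positive definite. We call $\Sig$ the scatter matrix and regard the distribution of $\bo x=(x_1,\ldots,x_p)^\top$ as fixed.

\begin{assumption}\label{ass}
The vector $\bo x$ is spherically distributed and has a square integrable density.
\end{assumption}

No moments are assumed. The Walsh averages have a bounded continuous density, and their unique spatial median is $\bs\mu$. Take $\bs\mu=\bo0$, and write $\bo z_{i,j}=(\bo y_i+\bo y_j)/2$ and $\bo u_{i,j}=\bo z_{i,j}/\|\bo z_{i,j}\|$. By Theorem 6 of M\"ott\"onen et al.\ (2023), $\sqrt n$ times the spatial HL-estimator is asymptotically normal with mean zero and covariance matrix
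$$
\bo V(\Sig)=4\bo A^{-1}\bo B\bo A^{-1},\qquad
\bo A=\E\left\{\frac{\bo I_p-\bo u_{1,2}\bo u_{1,2}^\top}{\|\bo z_{1,2}\|}\right\},\qquad
\bo B=\E\{\bo u_{1,2}\bo u_{2,3}^\top\}.
$$
By symmetry $\bo V(\bo I_p)=\kappa_0\bo I_p$ for a constant $\kappa_0>0$. Suppose that the TR HL-estimator uses a scatter statistic that is $\sqrt n$-consistent for a multiple of $\Sig$. By Theorem 7 of the same paper and affine equivariance, its limiting covariance matrix is then $\kappa_0\Sig$.

\section{The best and the worst scatter matrix}
\label{sec:bounds}

Let $f$ and $F$ be the density and the cdf of $x_1$. Put $\gamma=\int_\R f^2$, which is finite under Assumption~\ref{ass}, and define
\begin{equation}\label{eq:kappa}
\kappa_1=\frac{\E\{x_1^2f(x_2)^2\}}{\gamma^2}
=\frac1{\gamma^2}\,\E\left\{x_1\int_0^{x_1}f(t)^2\,dt\right\}\in(0,\infty].
\end{equation}
The second equality is verified in the Appendix. It shows that $\kappa_1$ is determined by $f$, whatever the dimension. We write $\preceq$ for the Loewner order.

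\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] If $\Sig$ is not a multiple of $\bo I_p$, then $\bo V(\Sig)-\kappa_0\Sig$ is positive definite. Otherwise it is zero.
\item[(b)] We have
$$
\sup_{\Sig}\ \sup_{\bo v\ne\bo0}\ \frac{\bo v^\top\bo V(\Sig)\bo v}{\bo v^\top\Sig\bo v}=\kappa_1 .
$$
\item[(c)] The constant $\kappa_1$ is finite if and only if $\E\|\bo x\|<\infty$.
\end{itemize}
\end{theorem}

Part (a) proves the conjecture mentioned in the Introduction: standardization improves the estimate of every linear combination of $\bs\mu$. When the first moment exists, the theorem gives
$$
\kappa_0\Sig\preceq\bo V(\Sig)\preceq\kappa_1\Sig
$$
with the best constants, so the largest possible gain from standardization is the factor $\kappa_1/\kappa_0$. For the multivariate Cauchy distribution the gain is unbounded. The worst case is approached when one axis is much longer than all the others and $\bo v$ is orthogonal to it.

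\section{Efficiency relative to the mean and to Hotelling's test}
\label{sec:mean}

Assume now that $\sigma^2=\E x_1^2<\infty$. The sample mean has limiting covariance matrix $\sigma^2\Sig$. By Theorem~\ref{th:main}, the least efficiency of the spatial HL-estimator relative to it is
$$
e(f)=\inf_{\Sig}\ \inf_{\bo v\ne\bo0}\ \frac{\sigma^2\bo v^\top\Sig\bo v}{\bo v^\top\bo V(\Sig)\bo v}=\frac{\sigma^2}{\kappa_1}.
$$

\begin{theorem}\label{th:normal}
Let $\bo x$ be a scale mixture of spherical normal distributions, with finite variance and satisfying Assumption~\ref{ass}. Then $e(f)\ge\sqrt3/2$, with equality if and only if $\bo x$ is normal.
\end{theorem}

For normal data, therefore, no choice of units or correlations can bring the efficiency below $0.866$, in any dimension. For $t$ distributions, (\ref{eq:kappa}) reduces to beta integrals and gives $e(f)=10/7$ for three degrees of freedom and $e(f)=147/143$ for five. In these two cases the unstandardized estimator beats the mean for every $p$, $\Sig$ and $\bo v$.

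We next describe the least favorable elliptical distribution. For $\varepsilon\ge0$, consider
\begin{equation}\label{eq:ode}
H'=h^2,\qquad U'=2\varepsilon th,\qquad h=\frac{1-t^2+\varepsilon tH}{U},\qquad H(0)=0,\quad U(0)=1,
\end{equation}
on the interval from $t=0$ to the first zero $b$ of $h$. The choice $\varepsilon=0$ gives the parabolic density of Hodges and Lehmann (1956).

\begin{theorem}\label{th:all}
The zero $b$ is finite, and there is an $\varepsilon>0$ for which $\int_0^bh\,dt=2\int_0^bt^2h\,dt$. For any such $\varepsilon$ put $e_*=4\varepsilon/U(b)^2$. Then
$$
e(f)\ge e_*
$$
for all $p\ge2$ and all $\bo x$ with finite variance that satisfy Assumption~\ref{ass}. For $p=2$ and $p=3$, equality holds at a distribution with $f(t)\propto h(|t|)1_{\{|t|\le b\}}$. Moreover, $0.823<e_*\le5/6$.
\end{theorem}

A rough numerical integration of (\ref{eq:ode}), which is not used in the proofs, gives $e_*\approx0.832$.

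The same bounds apply to testing. Under the alternatives $\bs\mu=n^{-1/2}\bs\delta$, the spatial signed-rank test has noncentrality parameter $\bs\delta^\top\bo V(\Sig)^{-1}\bs\delta$, while that of Hotelling's test is $\bs\delta^\top(\sigma^2\Sig)^{-1}\bs\delta$ (M\"ott\"onen et al., 1997). Inversion reverses the Loewner order, so $e(f)$ is also the infimum of the Pitman efficiency over $\Sig$ and $\bs\delta$.

\section{HL-estimators based on other norms}
\label{sec:norms}

Any norm $N$ on $\R^p$ defines an HL-estimator, namely a minimizer of $\sum_{i<j}N(\bo z_{i,j}-\bs\mu)$. The $\ell_1$ norm gives the vector of marginal HL-estimators. All these estimators are asymptotically normal (Lemma~\ref{lem:clt}). Let $\bo V_N(\Sig)$ be the limiting covariance matrix, and put
$$
\kappa(N)=\sup_{\Sig}\ \sup_{\bo v\ne\bo0}\ \frac{\bo v^\top\bo V_N(\Sig)\bo v}{\bo v^\top\Sig\bo v}.
$$
We call $N$ Euclidean if it comes from an inner product.

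\begin{theorem}\label{th:norms}
Let Assumption~\ref{ass} hold and let $N$ be a norm on $\R^p$.
\begin{itemize}
\item[(a)] For all $\Sig$, $\kappa_0\Sig\preceq\bo V_N(\Sig)$.
\item[(b)] If $p=2$, or if $N$ is Euclidean, then $\kappa(N)=\kappa_1$.
\item[(c)] If $p\ge3$, $N$ is not Euclidean and $\bo x$ is normal, then $\kappa(N)=\infty$.
\end{itemize}
\end{theorem}

Thus the least efficiency of an HL-estimator over all nonsingular $p$-variate normal distributions and all directions takes only two values:
$$
\begin{cases}
\sqrt3/2,&\text{if $p=2$ or $N$ is Euclidean},\\
0,&\text{otherwise}.
\end{cases}
$$
The change between $p=2$ and $p=3$ that Bickel found for the $\ell_1$ norm occurs for every non-Euclidean norm. Part (c) rests on the Blaschke--Kakutani characterization of ellipsoids. A deterministic relative is the result that, for $p\ge3$, only Euclidean norms always admit a median in the convex hull of the data (Durier, 1997; Moran et al., 2025).

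\section{Conclusion}

Under ellipticity, standardization never increases the limiting covariance matrix of the spatial HL-estimator, and the gain is bounded exactly when the first moment exists. When the scatter matrix is hard to estimate, the unstandardized estimator still has a guarantee close to the univariate $0.864$.

Our bounds are uniform in $p$, but they concern the limit $n\to\infty$ with $p$ and $\Sig$ fixed. We make no claim about joint limits or about non-elliptical distributions. The constant $e_*$ is the best one valid in all dimensions; we have not determined the best constant for an individual $p\ge4$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bickel, P. J. (1964). On some alternative estimates for shift in the $p$-variate one sample problem. \emph{Ann. Math. Statist.}, 35, 1079--1090.
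\item Bickel, P. J. (1965). On some asymptotically nonparametric competitors of Hotelling's $T^2$. \emph{Ann. Math. Statist.}, 36, 160--173.
\item Brown, B. M. (1983). Statistical uses of the spatial median. \emph{J. Roy. Statist. Soc. B}, 45, 25--30.
\item Chakraborty, B., Chaudhuri, P., \& Oja, H. (1998). Operating transformation retransformation on spatial median and angle test. \emph{Statist. Sinica}, 8, 767--784.
\item Chaudhuri, P. (1992). Multivariate location estimation using extension of $R$-estimates through $U$-statistics type approach. \emph{Ann. Statist.}, 20, 897--916.
\item Davis, R. A., Knight, K., \& Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.}, 40, 145--180.
\item Deb, N., Bhattacharya, B. B., \& Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
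\item Durier, R. (1997). The Fermat--Weber problem and inner-product spaces. \emph{J. Approx. Theory}.
\item Hallin, M., \& Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. \emph{Ann. Statist.}, 30, 1103--1133.
\item Hodges, J. L., \& Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.}, 27, 324--335.
\item Huang, Z., \& Sen, B. (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839.
\item James, R. C. (1947). Inner products in normed linear spaces. \emph{Bull. Amer. Math. Soc.}, 53, 559--564.
\item Magyar, A., \& Tyler, D. E. (2011). The asymptotic efficiency of the spatial median for elliptically symmetric distributions. \emph{Sankhy\=a B}, 73, 165--192.
\item Moran, S., Shlimovich, A., \& Yehudayoff, A. (2025). Intuitive norms are Euclidean. arXiv:2501.02561.
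\item M\"ott\"onen, J., Nordhausen, K., Oja, H., \& Radojicic, U. (2023). The asymptotic properties of the one-sample spatial rank methods. arXiv:2308.06264.
\item M\"ott\"onen, J., \& Oja, H. (1995). Multivariate spatial sign and rank methods. \emph{J. Nonparametr. Stat.}, 5, 201--213.
\item M\"ott\"onen, J., Oja, H., \& Tienari, J. (1997). On the efficiency of multivariate spatial sign and rank tests. \emph{Ann. Statist.}, 25, 542--552.
\item Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.
\end{list}

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix A: Proofs and auxiliary results}

Below, $\bo x'$ is an independent copy of $\bo x$ and $\bs\xi\sim N_p(\bo0,\bo I_p)$. If $\hat f$ is the characteristic function of $x_1$, then Assumption~\ref{ass} and Plancherel's theorem give
\begin{equation}\label{eq:plancherel}
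\int_0^\infty\hat f(t)^2t^{p-1}\,dt<\infty .
\end{equation}
In particular $\gamma<\infty$, and $x_1+x_1'$ has a continuous density with value $\gamma$ at zero. Let $s_p(t)\propto(1-t^2)^{(p-3)/2}1_{\{|t|<1\}}$ be the density of one coordinate of a uniform unit vector in $\R^p$. We use the version $f(t)=\E\{\|\bo x\|^{-1}s_p(t/\|\bo x\|)\}$, which is even and, by Fatou's lemma, lower semicontinuous.

If $\bo T\bo T^\top=\Sig$, we may write $\bo y_i=\bo T\bo x_i$. The HL-estimator for the norm $N$ is then $\bo T$ times the HL-estimator computed from the $\bo x_i$ with the norm $M(\bo z)=N(\bo T\bo z)$. It therefore suffices to study spherical data and a general norm $M$. Let $\bo g=\nabla M$ where the gradient exists and $\bo g=\bo0$ elsewhere. This function is bounded, odd and positively homogeneous of degree zero.

\begin{lemma}\label{lem:clt}
Put
$$
\bo q(\bo x)=\E\{\bo g(\bo x+\bo x')\mid\bo x\},\qquad
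\bo D=\sqrt{2\pi}\,\gamma\,\E\{\bo g(\bs\xi)\bs\xi^\top\}.
$$
Then $\bo D$ is symmetric and positive definite. The HL-estimator for $M$ computed from the $\bo x_i$, multiplied by $\sqrt n$, converges in distribution to $N_p(\bo0,\bo W)$, where
$$
\bo W=\E\{\bs\psi(\bo x)\bs\psi(\bo x)^\top\},\qquad\bs\psi=\bo D^{-1}\bo q .
$$
Consequently $\bo V_N(\Sig)=\bo T\bo W\bo T^\top$.
\end{lemma}

\begin{proof}
Write $\bo x+\bo x'=R\bs\theta$ with $\bs\theta$ uniform on the unit sphere and independent of $R$. This vector has a bounded density, so $\E R^{-1}<\infty$. Dominated convergence in $\mathbb P(|R\theta_1|\le t)/(2t)$ as $t\downarrow0$ gives $\gamma=s_p(0)\E R^{-1}$. Likewise $(2\pi)^{-1/2}=s_p(0)\E\|\bs\xi\|^{-1}$.

The function $\bo d(\bo t)=\E\,\bo g(\bs\theta+\bo t)$ is bounded and vanishes at $\bo0$. It is smooth for $\|\bo t\|<1$, since the direction of $\bs\theta+\bo t$ then has a density depending smoothly on $\bo t$. Hence $\|\bo d(\bo t)\|\le C\|\bo t\|$. The function $\bo t\mapsto\E\{M(R\bs\theta+\bo t)-M(R\bs\theta)\}$ has gradient $\E\,\bo d(\bo t/R)$, so by dominated convergence its Hessian at $\bo0$ is $\E(R^{-1})\bo d'(\bo0)$. Replacing $R\bs\theta$ by $\bs\xi$ and differentiating the normal density gives
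$$
\E(\|\bs\xi\|^{-1})\,\bo d'(\bo0)=\E\{\bo g(\bs\xi)\bs\xi^\top\}.
$$
The first Hessian is therefore $\bo D$. It is symmetric, being a multiple of the Hessian of the smooth function $\E M(\bs\xi+\bo t)$. It is positive definite because, along almost every line parallel to $\bo v\neq\bo0$, the function $\bo v^\top\bo g$ is a.e.\ equal to a nondecreasing, nonconstant function.

The rest is the usual convexity argument. Let $\bo z_{i,j}$ be the Walsh averages of the $\bo x_i$, and consider the $U$-statistic with kernel
$$
k_n=n\{M(\bo z_{1,2}-n^{-1/2}\bo t)-M(\bo z_{1,2})+n^{-1/2}\bo t^\top\bo g(\bo z_{1,2})\}.
$$
Its mean tends to $\bo t^\top\bo D\bo t$. Its variance is at most $2\E k_n^2/n$, which tends to zero because $k_n/\sqrt n$ is bounded and tends to zero a.s. By the central limit theorem for $U$-statistics, the localized criterion thus converges in finite-dimensional distributions to $-\bo t^\top\bo w+\bo t^\top\bo D\bo t$, where $\bo w\sim N_p(\bo0,4\E\,\bo q\bo q^\top)$. For convex processes whose limit has a unique minimizer, this implies convergence in distribution of the minimizers (Davis et al., 1992, Lemma 2.2). Here the limiting minimizer is $(2\bo D)^{-1}\bo w$.
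\end{proof}

The next lemma is the representation announced in the Introduction. Let $\nu$ be the rotation invariant, possibly infinite, measure on $\R^{p+2}$ given by
$$
\int m\,d\nu=p^{-1}\E\{\|\bo x\|^2m(\|\bo x\|\bs\omega)\},
$$
where $\bs\omega$ is uniform on the unit sphere of $\R^{p+2}$ and independent of $\bo x$.

\begin{lemma}\label{lem:lift}
Let $M(\bo z)=(\sum_j\lambda_jz_j^2)^{1/2}$ with all $\lambda_j>0$, and let
$$
\bs\eta\sim N_{p+2}\big(\bo0,\mathrm{diag}(\lambda_1,\ldots,\lambda_p,\lambda_1,\lambda_1)\big).
$$
Define a probability measure $\tau$ on the unit sphere of $\R^{p+2}$ and a function $w$ on $\R^{p+2}$ by
$$
\int m\,d\tau=\frac{\E\{\|\bs\eta\|^{-1}m(\bs\eta/\|\bs\eta\|)\}}{\E\|\bs\eta\|^{-1}},\qquad
w(\bo v)=\int f(\bo a^\top\bo v)\,\tau(d\bo a).
$$
Then $\bo W$ is diagonal, $\psi_1(\bo x)=\gamma^{-1}x_1w(\bo x,0,0)$ a.s., and
\begin{equation}\label{eq:W}
\gamma^2W_{11}=\E\{x_1^2w(\bo x,0,0)^2\}=\int w^2\,d\nu .
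\end{equation}
\end{lemma}

\begin{proof}
Sign changes of the coordinates show that $\bo D$ and $\bo W$ are diagonal. Let $\bo G=(\eta_1,\ldots,\eta_p)^\top$. Then $M(\bo z)=\sqrt{\pi/2}\,\E|\bo G^\top\bo z|$, and so $g_1(\bo z)=\sqrt{\pi/2}\,\E\{\eta_1\,\mathrm{sign}(\bo G^\top\bo z)\}$. Fix $\bo x$ with $x_1\ne0$. Averaging over $\bo x'$ and then over the sign of $\eta_1$ gives
$$
q_1(\bo x)=\sqrt{2\pi}\,\E\{\eta_1F(\bo G^\top\bo x/\|\bo G\|)\}
=\sqrt{\pi/2}\;\E\{|\eta_1|\Delta(|\eta_1|)\},
$$
where
$$
\Delta(r)=F\Big(\frac{c+rx_1}{l(r)}\Big)-F\Big(\frac{c-rx_1}{l(r)}\Big),\qquad
c=\sum_{j=2}^p\eta_jx_j,\qquad l(r)^2=r^2+\sum_{j=2}^p\eta_j^2 .
$$
Let $\rho=(\eta_1^2+\eta_{p+1}^2+\eta_{p+2}^2)^{1/2}$, so that $l(\rho)=\|\bs\eta\|$. The density of $\rho$ at $r$ is $r^2/\lambda_1$ times that of $|\eta_1|$. Also, by Archimedes' theorem, $\eta_1/\rho$ is uniform on $(-1,1)$ and independent of $\rho$. These two facts give, in turn,
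$$
q_1(\bo x)=\sqrt{2\pi}\,\lambda_1\E\left\{\frac{\Delta(\rho)}{2\rho}\right\}
=\sqrt{2\pi}\,\lambda_1x_1\E\left\{\frac1{\|\bs\eta\|}f\Big(\frac{c+\eta_1x_1}{\|\bs\eta\|}\Big)\right\}.
$$
The first fact also gives
$$
D_{11}=\sqrt{2\pi}\,\gamma\,\E\{\eta_1^2/\|\bo G\|\}=\sqrt{2\pi}\,\gamma\lambda_1\E\|\bs\eta\|^{-1}.
$$
This proves the formula for $\psi_1$.

Coordinates $2,\ldots,p$ of a uniform unit vector have a density on the unit ball of $\R^{p-1}$. It is proportional to $(1-\|\bo s\|^2)^{-1/2}$ for a unit vector in $\R^p$, and to $(1-\|\bo s\|^2)^{1/2}$ for one in $\R^{p+2}$. Conditioning on $\|\bo x\|$, we obtain
\begin{equation}\label{eq:transfer}
\E\{x_1^2m(\bo x,0,0)\}=\int m\,d\nu
\end{equation}
for every $m\ge0$ that is invariant under rotations of the coordinates $1,p+1,p+2$. The function $w^2$ has this invariance, and (\ref{eq:W}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
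By rotation equivariance take $\Sig=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$, with the eigenvalues in any order. Then $\bo V(\Sig)=\Sig^{1/2}\bo W\Sig^{1/2}$ with $\bo W$ as in Lemma~\ref{lem:lift}, and it suffices to study $W_{11}$.

(a) The mean of $w$ over the sphere of radius $r$ is $\E f(r\omega_1)$, whatever $\tau$ is. If $\Sig\propto\bo I_p$, then $\tau$ is uniform, $w$ equals this mean, and $W_{11}=\kappa_0$. By (\ref{eq:W}) and Jensen's inequality, $W_{11}\ge\kappa_0$ for all $\Sig$. Equality requires $w$ to be a.e.\ constant on the sphere of radius $r$, for almost every $r$ under the law of $\|\bo x\|$.

Suppose that equality holds although $\lambda_j>\lambda_l$ for some $j,l$. For $k\ge1$ consider the spherical harmonic $Y_k(\bo a)=\mathrm{Re}\,(a_j+\mathrm ia_l)^{2k}$. Insert
$$
\|\bs\eta\|^{-2k-1}=C_k\int_0^\infty s^{k-1/2}e^{-s\|\bs\eta\|^2/2}\,ds
$$
in the definition of $\int Y_k\,d\tau$. The exponential factor changes each variance $\lambda$ to $\lambda/(1+s\lambda)$. Under the changed normal law, $Y_k(\bs\eta)$ has mean
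$$
(2k-1)!!\left(\frac{\lambda_j}{1+s\lambda_j}-\frac{\lambda_l}{1+s\lambda_l}\right)^k>0 .
$$
Thus $\int Y_k\,d\tau>0$. By the Funk--Hecke formula,
$$
\E\{w(r\bs\omega)Y_k(\bs\omega)\}=\E\{f(r\omega_1)P_{2k}(\omega_1)\}\int Y_k\,d\tau,
$$
where $P_m$ is the orthogonal polynomial of degree $m$ for the law of $\omega_1$, with $P_m(1)=1$. The left side vanishes for almost every $r$. As $f$ is even, $t\mapsto f(rt)$ is then orthogonal to all $P_m$ with $m\ge1$, so $f$ is a.e.\ constant on $(-r,r)$. Letting $r$ approach the essential supremum of $\|\bo x\|$ shows that $f$ is a uniform density. This contradicts (\ref{eq:plancherel}).

(b) Jensen's inequality, the rotation invariance of $\nu$, and (\ref{eq:transfer}) with $m(\bo v)=f(v_2)^2$ give
$$
\gamma^2W_{11}\le\iint f(\bo a^\top\bo v)^2\,\nu(d\bo v)\,\tau(d\bo a)
=\int f(v_2)^2\,\nu(d\bo v)=\E\{x_1^2f(x_2)^2\}.
$$
For the converse let $\lambda_2=1$, and let all other eigenvalues equal $\delta\downarrow0$. Then $\E\|\bs\eta\|^{-1}\to\E|\eta_2|^{-1}=\infty$. Let $\bs\eta_*$ be $\bs\eta$ without its second coordinate. For each $K>0$, conditioning on $\bs\eta_*$ gives
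$$
\E\{\|\bs\eta\|^{-1}1_{\{|\eta_2|\le K\|\bs\eta_*\|\}}\}\le2K/\sqrt{2\pi}.
$$
Hence $\tau$ converges weakly to the uniform distribution on $\{\pm\bo e_2\}$. Since $f$ is even and lower semicontinuous, $\liminf w(\bo x,0,0)\ge f(x_2)$. Fatou's lemma in (\ref{eq:W}) gives $\liminf W_{11}\ge\kappa_1$.

(c) Put $H(t)=\int_0^tf^2$ and $(x_1,x_2)=r(\cos\beta,\sin\beta)$. Integration by parts in $\beta$ gives $\E\{x_1^2H'(x_2)\}=\E\{x_2H(x_2)\}$, which is the second equality in (\ref{eq:kappa}). The claim follows because $tH(t)\sim\gamma|t|/2$ as $|t|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:normal}]
Write $\bo x=\sqrt s\,\bs\xi$, and normalize so that $\sigma^2=\E s=1$. For independent copies $s_1,s_2,s_3$ of $s$, let $w_i$ be the average of the two other than $s_i$, and put
$$
P=\frac13\sum_i\frac1{\sqrt{w_i}},\qquad Q=\frac13\sum_i\frac{s_i}{\sqrt{w_i}},\qquad
R=\frac{s_1+s_2+s_3}{\sqrt{3(s_1s_2+s_1s_3+s_2s_3)}}\ge1 .
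$$
Then $\E P=\E Q=K$, where $K=\E w_1^{-1/2}$. Integrating products of two and three normal densities and symmetrizing, we get $\gamma=K/\sqrt{4\pi}$ and $\E\{x_1^2f(x_2)^2\}=\E R/(2\pi\sqrt3)$. Therefore
$$
e(f)=\frac{\sqrt3}{2}\,\frac{K^2}{\E R}.
$$

We claim that $4PQ\ge(1+R)^2$ pointwise. Both sides are homogeneous of degree zero, so in proving this we may assume $\sum s_i=3$. Then $\sum w_i=3$ and $\sum(s_i/3)w_i=R^{-2}$. Jensen's inequality with the weights $s_i/3$ gives $Q\ge R$ and $\frac13\sum s_i/w_i\ge R^2$. Since $s_i+2w_i=3$, the latter says that $\sum1/w_i\ge2+R^2$. By the arithmetic-geometric mean inequality, $\sum_{i<j}(w_iw_j)^{-1/2}\ge3$. Hence $9P^2\ge8+R^2$, and
\begin{align*}
9\{16P^2Q^2-(1+R)^4\}&\ge16R^2(8+R^2)-9(1+R)^4\\
&=(R-1)\{R(7R^2-29R+45)+9\}\ge0,
\end{align*}
as the quadratic has negative discriminant. This proves the claim.

It follows that $R\le P+Q-1$, and so $\E R\le2K-1\le K^2$. Equality requires $K=1$, which by Jensen's inequality forces $s$ to be constant. In that case $R=K=1$.
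\end{proof}

For $h\ge0$ on $(0,\infty)$ write
$$
m_k=\int_0^\infty t^kh\,dt,\qquad H(t)=\int_0^th^2,\qquad L=H(\infty),\qquad J=\int_0^\infty thH\,dt .
$$
When $m_0,m_2,L$ are positive and finite, define $\mathcal E(h)=m_2L^2/(m_0^2J)$. By (\ref{eq:kappa}), $e(f)=\mathcal E(h)$ if $h$ is the restriction of $f$ to $(0,\infty)$.

\begin{lemma}\label{lem:cal}
Let $\varepsilon,L_0>0$, and let $\phi,\chi\ge0$ be square integrable functions such that
$$
1-t^2+\varepsilon ts\le\phi(t)\chi(s)\qquad\text{for all } t\ge0,\ 0\le s\le L_0 .
$$
Put $C^2=\int_0^\infty\phi^2\int_0^{L_0}\chi^2$. Then $\mathcal E(h)\ge\varepsilon L_0^2/C^2$ for all $h$.
\end{lemma}

\begin{proof}
The functional $\mathcal E$ is unchanged when $h(t)$ is replaced by $c_1h(c_2t)$, so we may assume $L=L_0$ and $m_2=C/2$. The Cauchy--Schwarz inequality and the substitution $s=H(t)$ give
$$
m_0-m_2+\varepsilon J\le\int_0^\infty\phi(t)\,h(t)\chi(H(t))\,dt\le C .
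$$
The three numbers $m_0/2$, $m_0/2$ and $\varepsilon J$ thus have sum at most $3C/2$. Their product is then at most $(C/2)^3$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
\emph{The differential equation.} Differentiating $hU=1-t^2+\varepsilon tH$ gives
$$
h'U+\varepsilon th^2=\varepsilon H-2t,\qquad h''U+2h'U'=-2 .
$$
Thus $h'(0)=0$ and $h'=-2U^{-2}\int_0^tU$. As long as $h$ is positive, $U$ is nondecreasing, so $-2t\le h'<0$ and $1-t^2\le h\le1$ for $t>0$. In particular, the solution exists until $h$ vanishes.

Suppose that $\varepsilon>0$ and $h$ never vanishes. Then $\varepsilon H>t-1/t$, so $h$ decreases to a limit $h_\infty\ge\varepsilon^{-1/2}$. It follows that $U\sim\varepsilon h_\infty t^2$ and $h'\sim-2/(3\varepsilon h_\infty t)$, which is not integrable. Hence $b<\infty$. Since $h'(b)<0$, the zero $b$ depends continuously on $\varepsilon\ge0$. We set $h=0$ beyond $b$.

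Put $I=\int_0^bh^2U$. Multiply $hU=1-t^2+\varepsilon tH$ by $h$ and by $th'$ and integrate, by parts in the second case. The terms $\varepsilon\int t^2h^3$ cancel, leaving
$$
I=m_0-m_2+\varepsilon J,\qquad I/2=m_0-3m_2+2\varepsilon J .
$$
Thus $3\varepsilon J=5m_2-m_0$. Since $h\ge(1-t^2)_+$, $J$ is bounded away from zero, so $m_2\to\infty$ as $\varepsilon\to\infty$. As $m_0\le1+m_2$, we have $m_2/m_0>1/2$ for large $\varepsilon$. At $\varepsilon=0$ the ratio is $1/5$. Hence $m_0=2m_2$ for some $\varepsilon>0$.

Fix such an $\varepsilon$. Then $\varepsilon J=m_2$ and $I=2m_2$. Integration by parts gives $I=LU(b)-2\varepsilon J$, so $LU(b)=4m_2$. Consequently
\begin{equation}\label{eq:estar}
\mathcal E(h)=\varepsilon L^2/I^2=4\varepsilon/U(b)^2=e_* .
\end{equation}

\emph{Optimality.} For $t\ge0$ and $0<y<b$, (\ref{eq:ode}) gives
$$
\frac{\partial}{\partial y}\,\frac{1-t^2+\varepsilon tH(y)}{\sqrt{U(y)}}
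=\frac{\varepsilon h(y)}{U(y)^{3/2}}\,(t-y)(1+ty).
$$
For $t\le b$ the differentiated quotient is therefore largest at $y=t$, where it equals $h(t)\sqrt{U(t)}$. For $t>b$ it is negative, because $b$ is the positive root of $1-t^2+\varepsilon tL$. So Lemma~\ref{lem:cal} applies with $L_0=L$, $\phi=h\sqrt U\,1_{[0,b]}$ and $\chi(H(y))=\sqrt{U(y)}$. Both $\int\phi^2$ and $\int\chi^2$ equal $I$. By (\ref{eq:estar}), $e_*$ is the minimum of $\mathcal E$.

Let $f_*(t)=h(|t|)/(2m_0)$. The spherical density on $\R^3$ with value $-f_*'(r)/(2\pi r)$ at radius $r$ is nonnegative, bounded and compactly supported, and its univariate marginal is $f_*$. Both it and its bivariate marginal satisfy Assumption~\ref{ass}.

\emph{Explicit bounds.} For $h(t)=(1-t)_+$ we have $m_0=1/2$, $m_2=1/12$, $L=1/3$ and $J=2/45$. Hence $e_*\le5/6$.

For the lower bound let $b_0^2=2.8$, and apply Lemma~\ref{lem:cal} with $L_0=1$, $\varepsilon=1.8/b_0$,
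$$
\phi(t)=(1-t^2/b_0^2)_+,\qquad\chi(s)=1.9-0.9\sqrt{1-s^2}.
$$
If $t>b_0$, then $1-t^2+\varepsilon ts<0$. If $y=t/b_0\le1$, then by the Cauchy--Schwarz inequality
$$
\phi(t)\chi(s)-(1-t^2+\varepsilon ts)=0.9\{1+y^2-(1-y^2)\sqrt{1-s^2}-2ys\}\ge0 .
$$
Finally $C^2=(8b_0/15)(4.15-0.855\pi)$, so
\[
e_*\ge\frac{27}{22.4\,(4.15-0.855\pi)}>0.823 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:norms}]
By Lemma~\ref{lem:clt}, $\kappa(N)$ is the supremum of the largest eigenvalue of $\bo W$ over the norms $M(\bo z)=N(\bo T\bo z)$ with $\bo T$ nonsingular.

(a) Let $\bs\psi_0$ be the function $\bs\psi$ for $M=\|\cdot\|$, and write $\bo x+\bo x'=R\bs\theta$. By orthogonal equivariance, $\E\{\bs\psi_0(\bo x)\mid R,\bs\theta\}=c(R)\bs\theta$ for a scalar function $c$. For any $M$, therefore,
$$
\E\{\bo q(\bo x)\bs\psi_0(\bo x)^\top\}=\E c(R)\,\E\{\bo g(\bs\theta)\bs\theta^\top\}.
$$
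This is $\bo D$ times a constant that does not depend on $M$. Taking $M=\|\cdot\|$ identifies the constant as $\kappa_0$. Thus $\E\,\bs\psi\bs\psi_0^\top=\kappa_0\bo I_p$, and
$$
\bo W-\kappa_0\bo I_p=\E(\bs\psi-\bs\psi_0)(\bs\psi-\bs\psi_0)^\top\succeq\bo0 .
$$

(b) If $N$ is Euclidean, then $M$ ranges over all Euclidean norms and Theorem~\ref{th:main} applies.

Let $p=2$. Every centrally symmetric planar convex body is a zonoid (Schneider, 2014, Section 3.5). That is,
$$
M(\bo z)=\int|\bo a_\alpha^\top\bo z|\,\rho(d\alpha),\qquad\bo a_\alpha=(\cos\alpha,\sin\alpha)^\top,
$$
for a finite measure $\rho$ on the angles modulo $\pi$. Hence
$$
\bo q(\bo x)=\int\bo a_\alpha\{2F(\bo a_\alpha^\top\bo x)-1\}\,d\rho,\qquad
\bo D=2\gamma\int\bo a_\alpha\bo a_\alpha^\top\,d\rho .
$$
Expand $2F(r\cos\beta)-1=\sum_{k\text{ odd}}c_k(r)e^{\mathrm ik\beta}$. For odd $k$ put $b_k=\E|c_k(\|\bo x\|)|^2$ and $d_k=\int e^{-\mathrm ik\alpha}\sin\alpha\,d\rho$. Parseval's identity, applied to $q_2$ and to the $\beta$-derivative of $2F(r\cos\beta)$, gives
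\begin{equation}\label{eq:fourier}
\frac{\E\,q_2(\bo x)^2}{\|\bo D\bo e_2\|^2}=\frac1{4\gamma^2}\sum_{k\text{ odd}}b_k\frac{|d_k|^2}{|d_1|^2},
\qquad\kappa_1=\frac1{4\gamma^2}\sum_{k\text{ odd}}b_kk^2 .
\end{equation}
The first ratio is the Rayleigh quotient of $\bo W$ at $\bo D\bo e_2$. Now
$$
|d_{k+2}-d_k|\le2\int\sin^2\alpha\,d\rho\le2|d_1|,
$$
so $|d_k|\le|k||d_1|$ and the quotient is at most $\kappa_1$. The orthonormal coordinates were arbitrary, so $\kappa(N)\le\kappa_1$.

For the converse, let $\rho_0$ be the measure representing $N$. By Lebesgue's differentiation theorem we can rotate the coordinates so that $\rho_0$ has a finite derivative at $\pi/2$. The substitution $s=\tan\alpha$ gives $N(\bo z)=\int|z_1+sz_2|\,\Lambda(ds)$. Here $\Lambda$ is a finite measure with finite first moment, it is not a point mass, and
$$
\ell=\lim_{t\to\infty}t\int_{|s|>t}|s|\,\Lambda(ds)
$$
exists and is finite. If $\ell>0$, the second moment of $\Lambda$ is infinite.

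For $\delta>0$ choose $s_\delta$ so that $\int\sin\arctan\{\delta(s-s_\delta)\}\,\Lambda(ds)=0$. By monotonicity and dominated convergence, $s_\delta$ tends to the barycenter $s_0$ of $\Lambda$ as $\delta\downarrow0$. Take $M(\bo z)=N(z_1-\delta s_\delta z_2,\delta z_2)$. Its representing measure is $d\rho=d\Lambda/\cos\alpha$, with $\tan\alpha=\delta(s-s_\delta)$. Thus $\mathrm{Re}\,d_1=0$ and $|d_1|=\int\sin^2\alpha\,d\rho$. For each $t>0$,
$$
\limsup_{\delta\downarrow0}\delta^{-2}\int_{|\tan\alpha|>t}\sin^2\alpha\,d\rho\le\frac\ell t,\qquad
\liminf_{\delta\downarrow0}\delta^{-2}|d_1|\ge\int(s-s_0)^2\,d\Lambda .
$$
The last integral is positive, and it is infinite if $\ell>0$. In either case the probability measure $\sin^2\alpha\,d\rho/|d_1|$ converges weakly to the point mass at $\alpha=0$. Integrating the bounded continuous function $\sin k\alpha/\sin\alpha$ against it gives $\liminf|d_k|/|d_1|\ge|k|$. Fatou's lemma in (\ref{eq:fourier}) now yields $\kappa(N)\ge\kappa_1$.

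(c) We use the Blaschke--Kakutani theorem in the following form (James, 1947). Let $p\ge3$, and suppose that for every hyperplane $E$ through the origin there is a $\bo v\ne\bo0$ with
\begin{equation}\label{eq:james}
N(\bo w+t\bo v)\ge N(\bo w)\qquad\text{for all }\bo w\in E,\ t\in\R .
\end{equation}
Then $N$ is Euclidean.

Let $\bo x$ be normal and suppose that $\kappa(N)<\infty$. By Fubini's theorem, for almost every unit vector $\bo n$ the norm $N$ is differentiable at almost every point of $E=\bo n^\perp$. Fix such an $\bo n$. For $\delta\ge0$ put $\bo T_\delta=\bo I_p-(1-\delta)\bo n\bo n^\top$ and
$$
\bo r_\delta(\bo x)=\E\{\nabla N(\bo T_\delta(\bo x+\bo x'))\mid\bo x\},\qquad
\bo C_\delta=\E\{\nabla N(\bo T_\delta\bs\xi)\bs\xi^\top\}.
$$
For $\delta>0$ and $M(\bo z)=N(\bo T_\delta\bo z)$ we have $\bo q=\bo T_\delta\bo r_\delta$ and $\bo D=\sqrt{2\pi}\,\gamma\,\bo T_\delta\bo C_\delta$. The inequality $\bo W\preceq\kappa(N)\bo I_p$ therefore reads
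$$
\E\,\bo r_\delta\bo r_\delta^\top\preceq2\pi\gamma^2\kappa(N)\,\bo C_\delta\bo C_\delta^\top .
$$
The gradient of a norm is bounded, and it is continuous on the set where it exists. By bounded convergence the inequality also holds for $\delta=0$.

Since $\bo n^\top\bs\xi$ is independent of $\bo T_0\bs\xi$, we have $\bo C_0\bo n=\bo0$. So $\bo C_0$ is singular, and there is a unit vector $\bo v$ with $\bo C_0^\top\bo v=\bo0$. Then $\bo v^\top\bo r_0(\bo x)=0$ a.s. This says that the bounded function $\bo v^\top\nabla N$ on $E$ has zero convolution with a nonsingular normal density on $E$. By completeness of the normal location family, $\bo v^\top\nabla N=0$ a.e.\ on $E$. Convexity and continuity of $N$ now give (\ref{eq:james}).

We have shown this for a dense set of normals $\bo n$. By compactness of the unit sphere it holds for every hyperplane, and hence $N$ is Euclidean.
\end{proof}

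\end{document}
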